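# A Short Proof That Second-Order Recurrent Networks Stably Encode Finite-State Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omlin and Giles showed that a deterministic finite-state automaton (DFA) with $n$ states and $m$ input symbols can be programmed into a second-order recurrent network with $n+1$ sigmoidal neurons and at most $3mn$ weights of strength $H$, so that strings of every length are classified correctly. We prove their theorem, for their network and their threshold on $H$, by one induction on one inequality. The inequality treats high signals, low signals and the response neuron alike, and it shows that only one of their conditions on $H$ is needed. Summing it over the neurons gives more: the least weight strength that serves all $n$-state DFAs is $2\ln(2n)+o(1)$, whereas their threshold is $2\ln n+2\ln\ln n+O(1)$.

**General Terms:** Theory, Verification

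**Additional Key Words and Phrases:** Automata, recurrent neural networks, stability, weight strength

## 1. Introduction

**1.1. Motivation.** A sigmoidal neuron never outputs exactly 0 or 1. A recurrent network that imitates an automaton therefore makes a small error at each step, and feeds that error back to itself. Large weights keep the errors from accumulating. One would like to know how large the weights must be, and to see the reason quickly.

**1.2. Background.** With hard-limiting neurons there are no errors to control [Minsky 1967]. Omlin and Giles [1996a] treated the sigmoidal case for a sparse second-order network. Their main result consists of Theorem 5.7.2, on the stability of the state representation, and Corollary 5.7.3, on the language accepted. Shorter stability arguments for related encodings were later given by Šíma [1997], Carrasco et al. [2000], and Stogin et al. [2020].

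We fix notation in Section 2 and review these arguments in Section 3. Section 4 describes the network and states the theorem. The complete proof is in Sections 5.2 and 5.3. The rest of Section 5 contains extensions and a comparison of methods. None of our proofs relies on a result from the cited papers.

## 2. Finite-State Automata

A DFA $M$ has an alphabet $\{a_1,\dots,a_m\}$, states $q_1,\dots,q_n$, a start state $q_1$, a set $F$ of accepting states, and a transition function $\delta$. On reading $a_k$ in state $q_j$, it moves to $\delta(q_j,a_k)$. The language $L(M)$ consists of the strings that lead from $q_1$ into $F$.

## 3. Earlier Stability Arguments

Omlin and Giles [1996a] distinguish six kinds of neuron transition and reduce them to two worst cases. These give two coupled recurrences, which they decouple and study through the existence and attraction of fixed points. The response neuron requires a further analysis.

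Carrasco et al. [2000] replace attraction by invariance. They choose a range for low signals and a range for high signals, and impose worst-case inequalities under which each range is preserved. Their method applies to several architectures and to general bounded, increasing activation functions.

Šíma [1997] shows that an analog unit can simulate a threshold unit once the weights are scaled and the bias is adjusted. Carrasco and Forcada [2001] describe this result and apply it to tree automata.

Stogin et al. [2020] measure the distance to an ideal binary vector in the maximum norm. They use the symmetry of the logistic function to show that this distance stays small for sufficiently large $H$. Mali et al. [2023] invoke their lemma for DFAs. This is the argument closest to ours.

The idea of an invariant neighborhood of the ideal state belongs to these authors, as does the use of symmetry. We also use a familiar identity from logistic regression, which expresses the error of a logistic unit through its signed margin. Our contribution is to reduce the whole Omlin–Giles theorem to a single margin inequality with no loss in its threshold, and to obtain the asymptotically optimal weight strength from the same inequality.

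## 4. Second-Order Networks

**4.1. Network Construction.** The construction is that of Omlin and Giles [1996a]. There are state neurons $S_1,\dots,S_n$, a response neuron $S_0$, and $m$ input neurons, of which only the one for the current symbol is on. Fix $H>0$. On the symbol $a_k$, the network computes

$$S_i^{t+1}=\tau\Big(-\frac H2+\sum_{j}W_{ijk}S_j^t\Big),\qquad \tau(\alpha)=\frac1{1+e^{-\alpha}}. \tag{1}$$

Each transition $\delta(q_j,a_k)=q_i$ programs the weights

$$W_{ijk}=+H,\qquad W_{jjk}=-H\ \text{ if } i\ne j,\qquad W_{0jk}=\begin{cases}+H&\text{if } q_i\in F,\\-H&\text{otherwise.}\end{cases} \tag{2}$$

All other weights, including those leaving $S_0$, are zero. Thus there are $n+1$ biases equal to $-H/2$, there are at most $3mn$ nonzero weights, and each state neuron has fan-out at most $3m$.

*Definition 4.1.1.* Fix an input string, and let $q_p$ be the state of $M$ after $t$ symbols. The *ideal value* $B_i^t$ is 1 if $i=p$, or if $i=0$ and $q_p\in F$. Otherwise it is 0. The signal $S_i^t$ is called *high* or *low* according as $B_i^t$ is 1 or 0. Its *error* is

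$$e_i^t=|S_i^t-B_i^t|.$$

The network starts with $S_i^0=B_i^0$. It accepts a string if $S_0>1/2$ at the end of the string.

**4.2. The Stability Theorem.** Put

$$h(x)=\tau\big(H(x-\tfrac12)\big).$$

This function is increasing. Since $1-\tau(\alpha)=\tau(-\alpha)$, it satisfies $h(1-x)=1-h(x)$.

Omlin and Giles express stability through the functions

$$f(x)=h(nx),\qquad g(x)=h(x-\phi_f^-).$$

Here $\phi_f^-<\phi_f^0<\phi_f^+$ and $\phi_g^-<\phi_g^0<\phi_g^+$ denote the fixed points of $f$ and $g$, when each has three. The function $g$ is their recurrence for high signals with the low signal at its limit; see their Eq. (29). They call the encoding *stable* if low signals always stay below $\phi_f^0$ and high signals always stay above $\phi_g^0$.

Their first threshold is

$$H_0^-(n)=\frac{2c(\xi)}{1-\xi},\qquad\text{where}\quad c(x)=1+(1-x)\ln\frac{1-x}{x},\quad 2\xi\,c(\xi)=\frac1n. \tag{3}$$

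A second threshold $H_0^+(n)$ serves to give $g$ three fixed points. We shall not need its formula. Apart from the counts in Section 4.1, their main result is the following.

**Theorem 4.2.1 (Omlin and Giles).** *Let $H>\max(H_0^-(n),H_0^+(n))$.*

(a) *The encoding is stable if*
$$\phi_f^-<\frac1n\Big(\frac12+\frac{\phi_f^0}H\Big)\qquad\text{and}\qquad \phi_g^+>\frac12+\phi_f^-+\frac{\phi_g^0}H .$$

(b) *The network accepts exactly $L(M)$ if*
$$\phi_g^+>\frac12\Big(1+\frac1n+\frac{2\phi_g^0}H\Big).$$

For $n\ge2$ we derive both conclusions from $H>H_0^-(n)$ alone. The case $n=1$ is immediate and is treated at the end of Section 5.3.

## 5. Analysis

**5.1. Overview.** When all signals are ideal, the net input of every neuron has the correct sign, with a margin of at least $H/2$. Errors of size $\varepsilon$ in the $n$ state neurons use up at most $Hn\varepsilon$ of this margin. If what remains pushes the new errors back down to $\varepsilon$, the bound holds forever.

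Section 5.2 makes this precise. Section 5.3 translates the result into the terms of Theorem 4.2.1. Sections 5.4–5.6 give extensions that the main proof does not use.

**5.2. Network Stability.**

**Lemma 5.2.1.** *If the symbol read at step $t+1$ is $a_k$, then for $i=0,1,\dots,n$,*

$$e_i^{t+1}\le\tau\Big(-\frac H2+\sum_{j=1}^n|W_{ijk}|\,e_j^t\Big). \tag{4}$$

*Proof.* Let $q_p$ be the state of $M$ at time $t$. The net input of neuron $i$ in (1) is

$$\alpha=\Big(W_{ipk}-\frac H2\Big)+\sum_{j=1}^nW_{ijk}\,(S_j^t-B_j^t). \tag{5}$$

Let $y=2B_i^{t+1}-1\in\{-1,+1\}$. By (2), the weight $W_{ipk}$ equals $H$ when $y=1$ and is at most 0 when $y=-1$. Hence $y(W_{ipk}-H/2)\ge H/2$, and

$$-y\alpha\le-\frac H2+\sum_{j=1}^n|W_{ijk}|\,e_j^t .$$

Since $1-\tau(\alpha)=\tau(-\alpha)$, we have $e_i^{t+1}=\tau(-y\alpha)$. As $\tau$ is increasing, (4) follows. □

**Theorem 5.2.2.** *Suppose that $h(n\varepsilon)\le\varepsilon$ for some $\varepsilon\in(0,\frac12)$. Then, on every input string, $e_i^t\le\varepsilon$ for all $t$ and all $i=0,\dots,n$. In particular, the network accepts exactly $L(M)$.*

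*Proof.* The errors are zero at time 0. If they are at most $\varepsilon$ at time $t$, then (4) and $|W_{ijk}|\le H$ give $e_i^{t+1}\le h(n\varepsilon)\le\varepsilon$. Finally, $e_0^t<\frac12$ means that $S_0^t>\frac12$ exactly when $M$ is in an accepting state. □

For example, every $H\ge4\ln(4n)$ works, with $\varepsilon=1/(4n)$.

**5.3. The Threshold of Omlin and Giles.** It remains to check that the number $\xi$ in (3) can serve as $\varepsilon$, and to locate it among the fixed points.

**Lemma 5.3.1.** *If $n\ge2$ and $H>H_0^-(n)$, then $0<\xi<\frac12$ and $h(n\xi)<\xi$.*

*Proof.* On $(0,1)$, the function $2xc(x)$ has derivative $2(1-2x)\ln\frac{1-x}x$, which is positive for $x\ne\frac12$. The function tends to 0 as $x\to0$ and equals 1 at $x=\frac12$. So $\xi$ is unique and lies in $(0,\frac12)$.

Substituting $n\xi=1/(2c(\xi))$ gives

$$H_0^-(n)\Big(\frac12-n\xi\Big)=\frac{c(\xi)-1}{1-\xi}=\ln\frac{1-\xi}{\xi}>0 .$$

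Since $H>H_0^-(n)>0$, it follows that $h(n\xi)<\tau\big(-\ln\frac{1-\xi}\xi\big)=\xi$. □

**Corollary 5.3.2.** *If $n\ge2$ and $H>H_0^-(n)$, then $f$ and $g$ each have three fixed points, the encoding is stable, and the network accepts exactly $L(M)$.*

*Proof.* Apply Theorem 5.2.2 with $\varepsilon=\xi$. The network accepts $L(M)$, low signals are at most $\xi$, and high signals are at least $1-\xi$.

Each of $f''$ and $g''$ vanishes only once. By Rolle's theorem, each of $f$ and $g$ has at most three fixed points.

The signs of $f(x)-x$ at $x=0,\ \xi,\ \frac12,\ 1$ are $+,-,+,-$. Thus $f$ has three fixed points, and $\phi_f^-<\xi<\phi_f^0$.

Since $\xi+\phi_f^-<n\xi$, we have

$$g(1-\xi)=1-h(\xi+\phi_f^-)>1-h(n\xi)>1-\xi .$$

So the signs of $g(x)-x$ at $x=0,\ \frac12,\ 1-\xi,\ 1$ are also $+,-,+,-$. Thus $g$ has three fixed points, and $\phi_g^0<1-\xi$. □

If $n=1$, then $S_1^0=1$ and $S_1^{t+1}=h(S_1^t)\ge g(S_1^t)$. By monotonicity, $S_1^t$ stays above $\frac12$ and above every fixed point of $g$. The response neuron equals $S_1^t$ if $q_1\in F$. Otherwise it stays below $h(0)$, which is less than $\frac12$ and less than every fixed point of $f$.

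This completes the proof of Theorem 4.2.1.

**5.4. Partially Recurrent Networks.** Let $D$ be the largest number of states that a single symbol sends to a single state. Theorem 5.8.1 of Omlin and Giles [1996a] asserts stability of the state neurons with $h(Dx)$ in place of $f(x)$. Their own worst-case bounds prove this directly, without any discussion of convergence.

**Theorem 5.4.1.** *Let $d\ge D$, and suppose that $\lambda=h(d\lambda)$ and $\gamma=h(\gamma-\lambda)$. Among the state neurons, low signals stay below $\lambda$ and high signals stay above $\gamma$. If also $\gamma-(n-1)\lambda\ge\frac12$, the network accepts exactly $L(M)$.*

*Proof.* The bounds hold at time 0, because $\lambda>0$ and $\gamma<1$. Assume that they hold at time $t$, and let the next transition be $\delta(q_p,a_k)=q_s$.

A state neuron $i\ne s$ has positive weights from at most $D$ neurons, and $S_p$ is not among them. Hence $S_i^{t+1}<h(d\lambda)=\lambda$.

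Neuron $s$ has weight $+H$ from $S_p$. Its only possible negative weight comes from itself, and in that case $s\neq p$. Hence $S_s^{t+1}>h(\gamma-\lambda)=\gamma$.

Under the last hypothesis, $H^{-1}\sum_jW_{0jk}S_j^t$ exceeds $\frac12$ if $q_s\in F$ and is below $-\frac12$ otherwise. So the response is correct. □

Taking $d=D$, the least $\lambda$, and the greatest $\gamma$ gives their Theorem 5.8.1. Taking $d=n$ gives the signal bounds $\phi_f^-$ and $\phi_g^+$ of their Lemmas 5.6.1 and 5.6.3.

**5.5. Fully Recurrent Networks.** Omlin and Giles also allow the unprogrammed weights to be noisy. The proof in Section 5.2 extends to this case. It yields a sufficient condition of its own, and we do not claim that this condition is implied by the inequalities of their Theorem 5.10.2.

**Theorem 5.5.1.** *Replace each zero weight by an arbitrary number in $[-W,W]$, where $W\le H$. If $h(n\varepsilon+2W/H)\le\varepsilon$ for some $\varepsilon\in(0,\frac12)$, then the conclusions of Theorem 5.2.2 hold. Such an $\varepsilon$ exists whenever $H\ge4\ln(4n)+8W$.*

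*Proof.* The net input (5) gains the term $W_{i0k}S_0^t$, whose absolute value is at most $W$. The margin $y(W_{ipk}-H/2)$ is now at least $H/2-W$. All weights still have absolute value at most $H$. The induction step therefore becomes

$$e_i^{t+1}\le\tau(-H/2+2W+Hn\varepsilon)=h(n\varepsilon+2W/H)\le\varepsilon .$$

For the last assertion, take $\varepsilon=1/(4n)$. □

**5.6. Optimal Weight Strength.** Theorem 5.2.2 allows every neuron to receive the errors of all state neurons at once. This is pessimistic: on a given symbol, each state neuron feeds at most two state neurons. Summing (4) takes advantage of this.

**Lemma 5.6.1.** *Suppose that $2h(r)+(n-2)h(0)\le r$ for some $r\in(0,\frac12)$. Then all errors stay at most $h(r)<\frac12$, and the network accepts exactly $L(M)$.*

*Proof.* We show by induction that $\sum_{j=1}^ne_j^t\le r$. This is clear at time 0. Assume it at time $t$, let $a_k$ be the next symbol, and put

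$$u_i=\frac1H\sum_{j=1}^n|W_{ijk}|\,e_j^t .$$

Then $0\le u_i\le r$, and (4) gives $e_i^{t+1}\le h(u_i)\le h(r)$ for $i=0,\dots,n$.

By (2), for each $j$ at most two of $W_{1jk},\dots,W_{njk}$ are nonzero. Hence $\sum_{i=1}^nu_i\le2r$. The function $h$ is convex on $[0,\frac12]$, so on $[0,r]$ it lies below its chord. Therefore

$$\sum_{i=1}^ne_i^{t+1}\le\sum_{i=1}^n\Big(h(0)+\frac{u_i}{r}\big(h(r)-h(0)\big)\Big)\le 2h(r)+(n-2)h(0)\le r .\qquad\square$$

*Definition 5.6.2.* Let $H^*(n)$ be the infimum of the numbers $H_1>0$ such that, for every $H\ge H_1$ and every $n$-state DFA $M$, the network of Section 4.1 accepts exactly $L(M)$.

**Theorem 5.6.3.** *For $n\ge2$ we have $H^*(n)\ge2\ln(2n-1)$. As $n\to\infty$,*

$$H^*(n)=2\ln(2n)+o(1).$$

*Proof.* For the lower bound, let the symbol $a$ fix every state, let $b$ permute the states in a single cycle, and let $F=\{q_1\}$. This DFA is minimal and accepts $aa$.

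After one $a$, the network has $S_1^1=h(1)=1-h(0)$ and $S_j^1=h(0)$ for $j\ge2$. After the second, it has $S_0^2=h(1-nh(0))$. So it accepts $aa$ only if $h(0)<1/(2n)$, that is, only if $H>2\ln(2n-1)$.

For the upper bound, fix $C>2$ and $r\in(1/C,\frac12)$. Every $H\ge2\ln(Cn)$ satisfies

$$2h(r)+(n-2)h(0)\le 2(Cn)^{-(1-2r)}+\frac1C .$$

The right side is less than $r$ for all large $n$. By Lemma 5.6.1, $H^*(n)\le2\ln(Cn)$ for those $n$. Since $C>2$ was arbitrary, the theorem follows. □

Roughly logarithmic growth of the Omlin–Giles weight strength has been noted before [Forcada 2002]. To compare their threshold with the optimum, observe that (3) gives

$$H_0^-=2\ln\frac{1-\xi}{\xi}+\frac2{1-\xi},\qquad \frac{1-\xi}\xi=nH_0^-\,(1-\xi)^2 .$$

Hence $H_0^-=2\ln(nH_0^-)+O(1)$, and so $H_0^-(n)=2\ln n+2\ln\ln n+O(1)$. For $n=100$, their threshold is about $16.9$. Lemma 5.6.1 with $r=\frac14$ shows that every $H\ge13$ suffices, and the lower bound is about $10.6$.

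The DFA in the lower bound has $D=1$. It shows that Corollary 5.8.2 of Omlin and Giles [1996a], the variant of Theorem 4.2.1(b) whose fixed points and thresholds are computed from $D$, is not correct as printed. When $D=1$, one sufficiently large $H$ satisfies its hypotheses for every $n\ge2$, because $\phi_g^+\to1$ as $H\to\infty$. With that $H$, the network rejects $aa$ once $2n-1\ge e^{H/2}$. The last condition in Theorem 5.4.1 is a valid replacement. Their main theorem is unaffected.

**5.7. Comparison with Other Proofs.** Table I lists what each argument keeps track of and what it requires of the weights.

*Table I. Stability arguments for sigmoidal encodings of automata.*

| Authors | Quantities tracked | Requirement on the weights |
|---|---|---|
| Omlin and Giles [1996a] | two coupled recurrences and their fixed points | two thresholds and three fixed-point inequalities |
| Šíma [1997] | deviation from a threshold network | scaled weights and adjusted biases |
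| Carrasco et al. [2000] | a low range and a high range | a system of worst-case inequalities |
| Stogin et al. [2020] | tolerances before and after the sigmoid | $H$ sufficiently large |
| Section 5.2 | one error bound for all neurons | $h(n\varepsilon)\le\varepsilon$ |

Unlike the method of Carrasco et al., our proof has no separate constraints for high and low signals to reconcile. In exchange, it uses the symmetry of the sigmoid. Unlike Šíma's method, it needs no intermediate threshold network and no change of bias.

The lemma of Stogin et al. requires the weighted sums to be close to 0 or 1. Our proof uses only their margin, so the negative weights in (2) and the response neuron need no separate treatment. To our knowledge, none of these three arguments was carried to the threshold $H_0^-(n)$ for the original network.

**5.8. Open Problems.** We have not determined $H^*(n)$ exactly for fixed $n$. Our bounds also concern only the worst case. Omlin and Giles [1996b] observed that a nearly constant weight strength was enough for the random DFAs they tested. It would be interesting to know what strength a typical DFA needs for correctness on all strings.

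## 6. Conclusion

The Omlin–Giles network is stable because every neuron has a margin of $H/2$ at the ideal state and no weight exceeds $H$ in absolute value. These two facts give inequality (4). One induction on (4) proves their theorem at their own threshold and makes their remaining conditions unnecessary. Summing (4) over the state neurons determines the optimal worst-case weight strength up to an additive $o(1)$.
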